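# RankSEG without Conditional Independence: The Bayes Rule and Sharp Excess Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Li (2023) showed that, for conditionally independent labels, the Dice-optimal segmentation selects the pixels with the largest probabilities. They also bounded the excess risk of the plug-in rule *RankDice*. We strengthen both results. First, the ranking rule is optimal for all unary potentials and smoothing parameters if and only if the labels interact through a cardinality potential. Second, we extend RankDice to a framework that is Dice-calibrated under arbitrary dependence. For independent labels, our bound replaces the rate $\sqrt{d\epsilon_n}$ by the optimal rate $\sqrt{\epsilon_n/V}$. Here $d$ is the number of pixels, $\epsilon_n$ is the cross-entropy excess risk, and $V$ is the smoothed expected foreground volume. Third, for local dependence of degree $\Delta\ge2$, the minimax excess risk attainable from $k$-wise marginals is $(\Theta(k\Delta/V))^k$, uniformly in $1\le k\le V/\Delta$. An explicit ranking rule attains it.

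## 1 Introduction

Segmentation seeks the pixels of an image that belong to an object of interest. Let $X$ be the input and $Y\in\{0,1\}^d$ the label. A rule $\delta$ maps $X$ to a mask $A\subseteq[d]$. Write $Y(A)=\sum_{j\in A}Y_j$ and $\Gamma=Y([d])$. For a smoothing parameter $\gamma\ge0$, the two standard metrics are

$$
\mathrm{Dice}_\gamma(\delta)=\mathbb E\frac{2Y(A)+\gamma}{|A|+\Gamma+\gamma},\qquad
\mathrm{IoU}_\gamma(\delta)=\mathbb E\frac{Y(A)+\gamma}{|A|+Y(A^c)+\gamma},\qquad A=\delta(X),
$$

with $0/0=0$ as in Dai and Li (2023).

Assume that the labels are mutually independent given $X$, and let $p_j(x)=\mathbb P(Y_j=1\mid x)$. Theorem 1 of Dai and Li states that the Bayes mask consists of the $\tau^*(x)$ most probable pixels. For the plug-in rule $\hat\delta$ based on an estimate $\hat q$, their Theorem 11 and Corollary 12 give

$$
\mathrm{Dice}_\gamma(\delta^*)-\mathrm{Dice}_\gamma(\hat\delta)\le C_1\,\mathbb E\|\hat q(X)-p(X)\|_1=O_P(\sqrt{d\epsilon_n}).\tag{1}
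$$

Here $\epsilon_n$ is the order of the excess risk of the cross-entropy $l_{\rm CE}$, summed over pixels. They leave locally dependent labels as future work, and remark that (1) can be improved for growing $d$. This paper answers both questions, with matching lower bounds.

### 1.1 Existing methods

**Independent labels.** The ranking principle for the F-measure goes back to Lewis (1995). Wang and Dai (2025) approximate the RankDice score, with an error inversely proportional to the volume. The Lipschitz analyses of Dembczyński et al. (2017) and Schultheis et al. (2023) already scale errors by the proportion of positives, but they carry an additive term of order $d^{-1/2}$.

**Arbitrary dependence.** Dembczyński et al. (2011) compute the Bayes rule from $d^2+1$ statistics of the joint law. Waegeman et al. (2014) show that rules based on marginals can have constant regret. Zhang et al. (2020) give a calibrated surrogate with $d^2+1$ outputs and a square-root regret bound. Thus calibration under dependence is known, through statistics that involve all labels at once.

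**Local dependence.** The closest work is Wang and Dai (2026). They assume a Gaussian covariance kernel and give a fast algorithm based on pairwise information. They bound the error of each pixel score by $O(1/d)$ when the volume is proportional to $d$ and the probabilities are bounded below. To our knowledge, the best excess risk attainable from low-order marginals under local dependence was not known, even for order one.

### 1.2 Our contribution

1. We determine exactly the interactions for which the ranking conclusion of Dai and Li's Theorem 1 holds (Theorem 1).
2. We prove an excess risk bound with no assumption on the labels (Theorem 4). For RankDice with independent labels, it improves the rate in (1) by a factor of order $d$ when the object fills a fixed fraction of the image (Corollary 5). These bounds are of optimal order (Theorem 6).
3. For locally dependent labels, we find the minimax excess risk of methods based on $k$-wise marginals, simultaneously in $k$, the degree and the volume (Theorems 8 and 9).

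Theorem 10 gives the corresponding upper bound for *RankIoU*.

## 2 RankDice under dependence

We condition on $X=x$ and suppress $x$, except in expressions involving $\mathbb E_X$. Let $D(A)$ be the conditional expected Dice score of $A$, and let $R(A)=\max_{A'}D(A')-D(A)$ be its regret. The excess risk of $\delta$ is then $\mathbb E_XR(\delta(X))$. Put

$$
\gamma_0=\begin{cases}\gamma,&\gamma>0,\\1,&\gamma=0,\end{cases}\qquad
c_\gamma=\max(1,1/\gamma_0),\qquad \mu=\mathbb E\Gamma,\qquad V=\gamma_0+\mu .
$$

### 2.1 Bayes segmentation rule

Call $A$ *top-ranked* if $p_i\ge p_j$ whenever $i\in A$ and $j\notin A$. An interaction $g:\{0,1\}^d\to(0,\infty)$ and unary potentials $h\in\mathbb R^d$ define the law

$$
P_h(y)\propto g(y)\,e^{h^\top y}.
$$

Every strictly positive law has this form, and $g\equiv1$ gives independence.

**Theorem 1 (The scope of the ranking rule).** *For a fixed $g$, the following are equivalent.*

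*(a) For every $h$ and every $\gamma\ge0$, some Bayes mask of $P_h$ is top-ranked.*

*(b) For every $h$ and every $\gamma\ge0$, every Bayes mask of $P_h$ is top-ranked.*

*(c) $g(y)=\varphi(\|y\|_1)\,e^{\theta^\top y}$ for some positive function $\varphi$ and some $\theta\in\mathbb R^d$.*

The laws in (c) are the cardinality potential models (Tarlow et al., 2012), and they can be strongly dependent. Sufficiency follows from the exchange argument of Lewis and of Dai and Li. The main point is necessity.

**Remark 2.** A pairwise interaction $g(y)=\exp(\sum_{i<j}J_{ij}y_iy_j)$ satisfies (c) only if all $\binom d2$ couplings are equal. Hence any nonzero coupling on an incomplete graph, such as a pixel grid, breaks the ranking rule. The proof gives a failure for every large $\gamma$. Appending $N$ pixels whose labels equal one surely has the effect of replacing $\gamma$ by $\gamma+2N$. The failure therefore occurs at any prescribed $\gamma$ on a larger image.

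Beyond (c), marginal probabilities must be supplemented. For $t\ge0$, define the *tilted probabilities* and a weight by

$$
r_j(t)=\frac{\mathbb E(Y_je^{-t\Gamma})}{\mathbb E\,e^{-t\Gamma}},\qquad S(t)=\mathbb E\,e^{-t(\gamma_0+\Gamma)} .
$$

Always $r(0)=p$. Under independence, $r_j(t)=\sigma_t(p_j)$, where

$$
\sigma_t(p)=\frac{pe^{-t}}{1-p+pe^{-t}} .
$$

**Lemma 3.** *For every law and every mask, $D(A)=\Pi(A;r)$, where*

$$
\Pi(A;r)=\int_0^\infty\Big(\gamma+2\sum_{j\in A}r_j(t)\Big)\exp\Big(-(\gamma+|A|)t-\int_0^t\|r(s)\|_1\,ds\Big)dt .
$$

This is the objective of Dembczyński et al. (2011), rewritten with the integral formula for reciprocal moments (Chao and Strawderman, 1972). The advantage of this form is that $\Pi$ is stable for *all* curves in $[0,1]^d$, including curves that come from no joint law.

### 2.2 Proposed framework

**Step 1 (Tilted probability estimation).** Construct a measurable $\hat r:[0,\infty)\to[0,1]^d$. We consider two versions.

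The *full version* treats $t$ as an additional input of the model and minimizes the tilted cross-entropy

$$
l_{\rm TCE}(y,\hat r)=\int_0^\infty e^{-t(\gamma_0+\|y\|_1)}\,l_{\rm CE}\big(y,\hat r(t)\big)\,dt .
$$

Label-dependent weights were used in a similar way for the rank loss by Dembczyński et al. (2012).

The *order-$k$ version* uses the Taylor series at zero,

$$
r_j(t)-\sigma_t(p_j)=\sum_{s\ge1}a_{s,j}t^s .
$$

The vector $a_s$ is a function of $\mathbb E(Y_j\Gamma^i)$ and $\mathbb E\Gamma^i$ for $i\le s$, and hence of the marginals on at most $s+1$ pixels. For example, $a_{1,j}=-\sum_{i\ne j}\mathrm{Cov}(Y_i,Y_j)$. Given estimates $\hat q\in[0,1]^d$ and $\hat a_1,\dots,\hat a_{k-1}$, set

$$
\hat r_j(t)=\mathrm{clip}_{[0,1]}\Big(\sigma_t(\hat q_j)+\sum_{s=1}^{k-1}\hat a_{s,j}t^s\Big).\tag{2}
$$

**Step 2 (Ranking).** For each $\tau\ge1$, let $J_\tau$ consist of $\tau$ pixels with the largest scores

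$$
\int_0^\infty\hat r_j(t)\exp\Big(-(\gamma+\tau)t-\int_0^t\|\hat r(s)\|_1ds\Big)dt .
$$

Put $J_0=\emptyset$.

**Step 3 (Volume estimation).** Return $\hat A=J_{\hat\tau}$, where $\hat\tau$ maximizes $\Pi(J_\tau;\hat r)$.

Thus $\hat A$ maximizes $\Pi(\cdot\,;\hat r)$ over all masks, which is the only property used below. For $k=1$, the objective is the expected Dice score under independent labels with probabilities $\hat q$. The order-one version is therefore the original RankDice.

## 3 Theory

### 3.1 Dice-calibrated segmentation

Let $\mathcal E_{\rm CE}$ and $\mathcal E_{\rm TCE}$ denote the population excess risks of the two losses. Let $\mathrm{KL}(p,q)$ be the sum of the coordinatewise Bernoulli Kullback–Leibler divergences.

**Theorem 4 (Excess risk bounds).** *For every law, every $\hat r$ and every $T\in(0,\infty]$, with $S(\infty)=0$,*

$$
R(\hat A)\le3\int_0^TS(t)\,\|\hat r(t)-r(t)\|_1\,dt+2S(T).\tag{3}
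$$

*Consequently,*

$$
\mathrm{Dice}_\gamma(\delta^*)-\mathrm{Dice}_\gamma(\hat\delta)\le\sqrt{24\,\mathcal E_{\rm TCE}(\hat r)} .
$$

*In particular, the full version is Dice-calibrated: its population minimizer yields a Bayes rule for every distribution of $(X,Y)$.*

**Corollary 5 (Convergence rate).** *For conditionally independent labels, the original RankDice satisfies*

$$
R(\hat A)\le\frac{6c_\gamma\|\hat q-p\|_1}{V},\qquad R(\hat A)\le10c_\gamma\sqrt{\frac{\mathrm{KL}(p,\hat q)}{V}},
$$

*and therefore*

$$
\mathrm{Dice}_\gamma(\delta^*)-\mathrm{Dice}_\gamma(\hat\delta)\le10c_\gamma\sqrt{\mathcal E_{\rm CE}(\hat q)\;\mathbb E_X\big(1/V(X)\big)} .
$$

The hypotheses and the method are those of (1). The factor $\sqrt d$ is removed in all cases, and it becomes $O(1/\sqrt d)$ when $V(X)$ is at least a constant multiple of $d$. The next result shows that no other way of converting the estimate into a mask has a better worst-case order.

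**Theorem 6 (Optimality).** *Let $v\ge\max(1,\gamma)$ and $0<\eta\le1/6$, and let $X$ be constant. There are a vector $q$ and two laws with independent labels and $v\le V\le7v$ with the following property. Every mask $A$, possibly randomized, satisfies under one of the two laws*

$$
\mathbb E\,R(A)\ge\frac\eta8\ge\frac1{50}\max\Big\{\frac{\|q-p\|_1}{V},\ \sqrt{\frac{\mathrm{KL}(p,q)}V},\ \sqrt{\mathcal E_{\rm TCE}(\hat r)}\Big\},
$$

*where $\hat r_j(t)=\sigma_t(q_j)$.*

### 3.2 Locally dependent labels

A graph is a *dependency graph* of a family of random variables if any two disjoint vertex sets with no edge between them index independent subfamilies.

**Definition 7 (Local dependence).** For an integer $\Delta\ge1$, a law is *$\Delta$-local* if one of the following holds.

(a) The labels have a dependency graph of maximum degree at most $\Delta$.

(b) $\Delta\ge2$ and $P(y)\propto\exp(h^\top y+\sum_{ij\in E}J_{ij}y_iy_j)$, where the graph $([d],E)$ has maximum degree at most $\Delta/2$, all $|J_{ij}|\le1/(9\Delta)$, and $h$ is arbitrary.

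Case (a) permits dependence of any strength within a finite range. Case (b) covers weakly coupled random fields, whose correlations may have unbounded range.

**Theorem 8 (Excess risk of the order-$k$ rule).** *Put $a_0=p$ and $\hat a_0=\hat q$. For every $\Delta$-local law and every $k\ge1$, the order-$k$ rule satisfies*

$$
R(\hat A)\le\frac4V\sum_{s=0}^{k-1}\frac{s!\,\|\hat a_s-a_s\|_1}{(0.9V)^s}+22\,k!\Big(\frac{20\Delta}{V}\Big)^k .
$$

The rule requires no knowledge of $\Delta$, and the bound does not involve $d$.

To assess the last term, consider all methods, possibly randomized, that choose a mask from the exact marginal laws of all sets of at most $k$ pixels. Let $\mathcal R_k(\Delta,v)$ be their minimax expected regret over $\Delta$-local laws of any dimension with $V\ge v$.

**Theorem 9 (Minimax excess risk).** *If $\Delta\ge2$ and $v\ge\max(k\Delta,\gamma)$, then*

$$
\frac{k!}{27}\Big(\frac{\Delta}{120v}\Big)^k\le\mathcal R_k(\Delta,v)\le22\,k!\Big(\frac{20\Delta}{v}\Big)^k .
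$$

*Hence $\mathcal R_k(\Delta,v)^{1/k}$ lies between two absolute constant multiples of $k\Delta/v$.*

With exact marginals, the original RankDice has worst-case regret of order $\Delta/v$, and no rule based on $p$ alone has a better order. Pairwise information lowers the order to exactly $(\Delta/v)^2$. For fixed $k$ and $\Delta$, and volume proportional to $d$, the order-$k$ rule has regret $O(d^{-k})$.

### 3.3 Relation between Dice and IoU metrics

RankIoU maximizes the expected IoU under independent labels with probabilities $\hat q$ (Dai and Li, 2023, Lemma 13). Our argument also sharpens their Theorem 15.

**Theorem 10.** *For every $\Delta$-local law, the conditional IoU regret of RankIoU is at most*

$$
\frac{8c_\gamma\|\hat q-p\|_1+1200\Delta}{V}.
$$

*For independent labels, the bound holds with $\Delta=0$.*

## 4 Conclusions and future work

**Summary.** Ranking marginal probabilities is always optimal precisely for cardinality potentials. Tilted probabilities extend RankDice to all laws. One perturbation bound for them gives both the optimal estimation rate and the optimal use of low-order marginals.

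**Limitation and future work.** (i) The numerical constants are not optimized, and the lower bounds concern Dice only. (ii) Strongly coupled random fields are covered by Theorem 4, but in general not by Theorem 8. Nor do we claim Theorem 8 under the covariance assumption of Wang and Dai (2026). (iii) The results are statistical. For $k\ge2$, Step 2 ranks the pixels once per volume, and a near-linear implementation remains open.

## Appendix A. Technical proofs

Lemmas 11–14 are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

Clearly (b) implies (a).

**(c) implies (b).** Absorb $\theta$ into $h$, and let $Z$ be the normalizing constant. For any positive function $\psi$,

$$
\mathbb E\big((Y_i-Y_j)\psi(\Gamma)\big)=\frac{e^{h_i}-e^{h_j}}{Z}\sum_{B\subseteq[d]\setminus\{i,j\}}\psi(|B|+1)\,\varphi(|B|+1)\,e^{\sum_{l\in B}h_l}.
$$

The sign does not depend on $\psi$. Taking $\psi=1$ shows that it is the sign of $p_i-p_j$. Replacing $j\in A$ by $i\notin A$ changes $D(A)$ by this quantity with $\psi(l)=2/(\gamma+|A|+l)$. So a mask that is not top-ranked can be strictly improved.

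**(a) implies (c).** For positive $g$, the map $h\mapsto p$ is a bijection from $\mathbb R^d$ onto $(0,1)^d$ (Wainwright and Jordan, 2008, Proposition 3.2 and Theorem 3.3). Its Jacobian is a positive definite covariance matrix, so its inverse is continuous. We may thus index the family continuously by $p$.

*First step.* Fix $i\neq j$ and $p$ with $p_i=p_j=1/2$ and $p_l\ne1/2$ for all other $l$. Put $c_l=\mathrm{Cov}(Y_l,\Gamma)$. We show that $c_i=c_j$.

Change the two marginals to $1/2+t_i/\gamma$ and $1/2+t_j/\gamma$, keep the others fixed, and let $\gamma\to\infty$. Let $L_A=|A|+\Gamma-2Y(A)$ be the Hamming distance. Since $D(A)=1-\mathbb E\big(L_A/(\gamma+|A|+\Gamma)\big)$, we have, uniformly over laws on $\{0,1\}^d$,

$$
\gamma^2(D(A)-1)=-\gamma\,\mathbb EL_A+\mathbb E\big(L_A(|A|+\Gamma)\big)+O(1/\gamma).
$$

Here $\mathbb EL_A=\mu+\sum_{l\in A}(1-2p_l)$. For large $\gamma$, the first term forces every Bayes mask to be $A_0\cup B$, where $A_0=\{l\ne i,j:p_l>1/2\}$ and $B\subseteq\{i,j\}$.

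For these four masks, $\mathbb EL_A$ has a common limit $\ell$. The second term tends to $\ell(|A|+\mu)+\mathrm{Var}\,\Gamma-2\sum_{l\in A}c_l$, with all moments evaluated at the unperturbed law. Therefore

$$
\gamma^2\big(D(A_0\cup B)-D(A_0)\big)\to\sum_{l\in B}(2t_l+\ell-2c_l).
$$

If $c_i<c_j$, choose $c_i-\ell/2<t_i<t_j<c_j-\ell/2$. Then $A_0\cup\{i\}$ is the unique Bayes mask for all large $\gamma$, although pixel $j$ is more probable than pixel $i$. This contradicts (a). By symmetry, $c_i=c_j$, and hence

$$
\mathbb E(Y_i-Y_j)=\mathbb E\big((Y_i-Y_j)\Gamma\big)=0.\tag{4}
$$

*Second step.* Fix $l\notin\{i,j\}$ and $B\subseteq[d]\setminus\{i,j,l\}$. Take $p_l=1/3$. Let the marginals outside $\{i,j,l\}$ tend to one on $B$ and to zero elsewhere. The event that these labels equal the indicator of $B$ has probability tending to one.

Given this event, $(Y_i,Y_j,Y_l)$ belongs to a fixed three-pixel family with positive interaction, and its marginals tend to $(1/2,1/2,1/3)$. Its law therefore converges to a strictly positive member $Q$ of that family. Put $u=Q(100)-Q(010)$ and $u'=Q(101)-Q(011)$. In the limit, (4) becomes

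$$
u+u'=0,\qquad(|B|+1)u+(|B|+2)u'=0 .
$$

So $u=u'=0$. Identify binary vectors with sets. The unary potentials cancel from the equality $Q(100)/Q(010)=Q(101)/Q(011)$, leaving

$$
\frac{g(B\cup\{i\})}{g(B\cup\{j\})}=\frac{g(B\cup\{l,i\})}{g(B\cup\{l,j\})}.
$$

By induction, $g(B\cup\{i\})/g(B\cup\{j\})=g(\{i\})/g(\{j\})$ for every $B$ avoiding $i$ and $j$. (For $d\le2$ this is automatic.) Thus $g(B)/\prod_{l\in B}g(\{l\})$ is invariant under exchanges and depends only on $|B|$. This is (c). ∎

### A.2 Proof of Lemma 3

If $\gamma=0$ and $A=\emptyset$, both sides vanish. Otherwise,

$$
D(A)=\int_0^\infty\mathbb E\big((\gamma+2Y(A))\,e^{-t(\gamma+|A|+\Gamma)}\big)\,dt .
$$

Since $-\frac{d}{dt}\log\mathbb Ee^{-t\Gamma}=\|r(t)\|_1$, we have $\mathbb Ee^{-t\Gamma}=\exp(-\int_0^t\|r(s)\|_1ds)$. Substitution gives the claim. ∎

### A.3 Proof of Theorem 4

For a mask with $\gamma+|A|>0$, apply Lemma 11 to

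$$
\lambda_1=\gamma+2\sum_{j\in A}r_j,\qquad\lambda_0=\sum_{j\in A}(1-r_j)+\sum_{j\notin A}r_j,
$$

and to the same expressions in $\hat r$. We have $\lambda_0+\lambda_1=\gamma+|A|+\|r\|_1$. Hence $\Lambda(\lambda)=D(A)$, $\Lambda(\hat\lambda)=\Pi(A;\hat r)$, and $S_\lambda(t)=\mathbb Ee^{-t(\gamma+|A|+\Gamma)}\le S(t)$. The lemma yields

$$
\Big|D(A)-\Pi(A;\hat r)-\int_0^T\sum_j\kappa_{A,j}\,(r_j-\hat r_j)\,dt\Big|\le S(T),
$$

where $\kappa_{A,j}=S_\lambda\cdot(2\cdot\mathbf 1(j\in A)-W)\in[-S,2S]$. If $\gamma+|A|=0$, the same holds with $\kappa_{A,j}=0$.

Let $A^*$ be a Bayes mask. Since $\hat A$ maximizes $\Pi(\cdot\,;\hat r)$,

$$
R(\hat A)\le\big(D(A^*)-\Pi(A^*;\hat r)\big)-\big(D(\hat A)-\Pi(\hat A;\hat r)\big).
$$

Now (3) follows from $|\kappa_{A^*,j}-\kappa_{\hat A,j}|\le3S$.

The conditional excess risk of $l_{\rm TCE}$ is $\mathcal E(x)=\int_0^\infty S\,\mathrm{KL}(r,\hat r)\,dt$. For scalars $a\ne b$,

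$$
\mathrm{KL}(a,b)=\int_b^a\frac{a-s}{s(1-s)}\,ds\ge\frac{(a-b)^2}{2(a+|a-b|)}.\tag{5}
$$

Let $L=\int_0^\infty S\|\hat r-r\|_1dt$. Since $\int_0^\infty S\|r\|_1dt=\mathbb E(\Gamma/(\gamma_0+\Gamma))\le1$, inequality (5) and Cauchy–Schwarz give $L^2\le2\mathcal E(x)(1+L)$. The function $s^2/(1+s)$ is increasing, and $R(\hat A)/3\le\min(L,1/3)$. Therefore $R(\hat A)^2\le24\,\mathcal E(x)$. Jensen's inequality over $X$ completes the proof. ∎

### A.4 Proof of Corollary 5

Direct calculation gives

$$
|\sigma_t(p)-\sigma_t(q)|=\frac{|p-q|\,e^{-t}}{(1-p+pe^{-t})(1-q+qe^{-t})}\le\frac{|p-q|}{1-p+pe^{-t}}\le e^t|p-q|.\tag{6}
$$

Put $\Gamma_{-j}=\Gamma-Y_j$. By independence, $S(t)/(1-p_j+p_je^{-t})=\mathbb Ee^{-t(\gamma_0+\Gamma_{-j})}$. So (3) with $T=\infty$ gives

$$
R(\hat A)\le3\sum_j|\hat q_j-p_j|\;\mathbb E\frac1{\gamma_0+\Gamma_{-j}} .
$$

The first claim follows once we show

$$
\mathbb E\frac1{\gamma_0+\Gamma_{-j}}\le\frac{2c_\gamma}{V}.\tag{7}
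$$

Let $\nu=\mu-p_j\ge\mu-1$. Using $e^{-\nu}\ge(2-\nu)/(2+\nu)$,

$$
\mathbb E\frac1{1+\Gamma_{-j}}=\int_0^1\prod_{i\ne j}(1-p_is)\,ds\le\int_0^1e^{-\nu s}ds\le\frac2{2+\nu}.
$$

For $\gamma_0\le1$, (7) follows from $\gamma_0+\Gamma_{-j}\ge\gamma_0(1+\Gamma_{-j})$. For $\gamma_0>1$, apply Jensen's inequality to the increasing concave map $s\mapsto s/(1+(\gamma_0-1)s)$. This bounds the left side of (7) by $1/(\gamma_0+\nu/2)\le2/V$.

Next, let $L=\|\hat q-p\|_1/V$. By (5) and Cauchy–Schwarz, $L^2/(1+L)\le2\,\mathrm{KL}(p,\hat q)/V$. Since $R(\hat A)/(6c_\gamma)\le\min(L,1/6)$, we obtain $R(\hat A)^2\le84c_\gamma^2\,\mathrm{KL}(p,\hat q)/V$. Finally, apply Cauchy–Schwarz over $X$ and use $\mathcal E_{\rm CE}=\mathbb E_X\mathrm{KL}(p,\hat q)$. ∎

### A.5 Proof of Theorem 6

Use Lemma 14 with $N=\lceil v\rceil$ and $m=\lfloor w\rfloor$. Then $2v\le w\le5v$ and $m\ge w/2$. Under $P_\pm^\pi$, let the uncertain labels be independent Bernoulli variables with probability $\pi\pm\eta$. Both laws have $v\le V\le7v$.

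Choose $\pi$ as in the lemma. A monotone coupling and the bound $f'\ge1/(2w)$ give $\mathbb E_+f(K)-\mathbb E_-f(K)\ge m\eta/w\ge\eta/2$. Hence every mask has average regret at least $\eta/8$ under the two laws, and so does every randomized mask.

Let $q$ equal one on the sure pixels and $\pi$ on the others. Under either law,

$$
\|q-p\|_1\le5v\eta,\qquad\mathrm{KL}(p,q)\le\frac{m\eta^2}{\pi(1-\pi)}\le23v\eta^2 .
$$

Since $\pi\pm\eta\in[1/6,2/3]$, the logits of $\sigma_t(\pi\pm\eta)$ and $\sigma_t(\pi)$ differ by at most $7.2\eta$. Their divergence is thus at most $(7.2\eta)^2/8$. Also $\int_0^\infty S\,dt\le1/N\le1/v$, so $\mathcal E_{\rm TCE}\le33\eta^2$. These three estimates give the second inequality. ∎

### A.6 Proof of Theorem 8

For complex $t$ with $|t|\le1/(9\Delta)$,

$$
|\sigma_t(p_j)|\le\frac{p_je^{1/9}}{2-e^{1/9}}\le1.5p_j .
$$

By Lemma 13(i), the function $r_j(t)-\sigma_t(p_j)$ is analytic on this disc and has modulus at most $6p_j$. Cauchy's estimate gives $|a_{s,j}|\le6p_j(9\Delta)^s$ for $s\geq1$. For $0\le t\le T:=1/(18\Delta)$, it follows that

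$$
\Big|\sum_{s\ge k}a_{s,j}t^s\Big|\le12p_j(9\Delta t)^k.\tag{8}
$$

Clipping in (2) cannot increase the distance to $r_j(t)\in[0,1]$. By (6), (8) and $e^T\le1.06$,

$$
\|\hat r(t)-r(t)\|_1\le1.06\sum_{s=0}^{k-1}t^s\|\hat a_s-a_s\|_1+12\mu(9\Delta t)^k,\qquad0\le t\le T .
$$

Insert this in (3). Use $S(t)\le e^{-0.9Vt}$ from Lemma 13(ii), and extend the integral to infinity. Since $\mu\le V$, we get

$$
R(\hat A)\le\frac4V\sum_{s=0}^{k-1}\frac{s!\,\|\hat a_s-a_s\|_1}{(0.9V)^s}+40\,k!\Big(\frac{10\Delta}V\Big)^k+2e^{-V/(20\Delta)} .
$$

The result follows from $40\cdot10^k\le20\cdot20^k$ and $e^{-s}\le k!/s^k$. ∎

### A.7 Proof of Theorem 9

The upper bound is Theorem 8 with exact coefficients.

For the lower bound, use Lemma 14 with $N=\lceil v\rceil$, so that $2v\le w\le5v$. Set

$$
b=\Big\lfloor\frac{\Delta+1}3\Big\rfloor\in\Big[\frac\Delta4,\frac\Delta2\Big],\qquad n=\Big\lfloor\frac w{(k+1)b}\Big\rfloor,\qquad m=n(k+1)b .
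$$

Since $(k+1)b\le k\Delta\le w$, we have $w/2\le m\le w$.

Divide the uncertain pixels into $n$ independent groups. Each group consists of $k+1$ ordered cells of $b$ pixels, and all pixels of a cell share one label. The cell labels $z\in\{0,1\}^{k+1}$ of a group follow the standard parity perturbation

$$
Q_\pm(z)=\pi^{\|z\|_1}(1-\pi)^{k+1-\|z\|_1}\pm(-1)^{\|z\|_1}\pi^{k+1}.
$$

For $\pi\le1/2$ these are probability laws. Summing over any one coordinate removes the second term. Hence any $k$ cell labels are independent Bernoulli($\pi$) variables, and the resulting laws $P_\pm^\pi$ have the same marginals on all sets of at most $k$ pixels.

*Both laws are $\Delta$-local.* Join two pixels if they lie in the same cell, or in consecutive cells of one group. The degree is at most $3b-1\le\Delta$. Consider two disjoint pixel sets with no edge between them, and a group that both meet. They meet different cells. They cannot together meet all $k+1$ cells, since two consecutive cells would then be met by different sets. So they involve at most $k$ cell labels of that group, and these are independent. Independence across groups now gives Definition 7(a).

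*The laws require different masks.* Both laws are invariant under a permutation group that is transitive on the uncertain pixels. Thus $\mathbb E(Y_j\mid K)=K/m$, and Lemma 14 supplies $\pi\in[1/3,1/2]$. With $u=1-e^{-bt}$,

$$
\mathbb E_\pm e^{-tK}=(\alpha\pm\beta)^n,\qquad\alpha=(1-\pi u)^{k+1},\qquad\beta=(\pi u)^{k+1}.
$$

Since $1-\pi u\ge e^{-bt}$ and $u\ge bt\,e^{-bt}$,

$$
(\alpha+\beta)^n-(\alpha-\beta)^n\ge2n\alpha^{n-1}\beta\ge2n(\pi bt)^{k+1}e^{-mt}.
$$

The function $f$ of Lemma 14 can be written as

$$
f(K)=2-\int_0^\infty\big(we^{-wt}+(w+2m)e^{-(w+m)t}\big)e^{-tK}dt .
$$

Keeping only the first of the two positive weights,

$$
\begin{aligned}
\mathbb E_-f(K)-\mathbb E_+f(K)&\ge\frac{2nw(\pi b)^{k+1}(k+1)!}{(w+m)^{k+2}}
=\frac{2\pi mw}{(w+m)^2}\,k!\Big(\frac{\pi b}{w+m}\Big)^k\\
&\ge\frac4{27}\,k!\Big(\frac\Delta{120v}\Big)^k .
\end{aligned}
$$

The last step uses $\pi\ge1/3$, $mw/(w+m)^2\ge2/9$ and $w+m\le10v$. A method based on $k$-wise marginals has the same output distribution under both laws, so Lemma 14 gives the lower bound. The final assertion follows from $(k/e)^k\le k!\le k^k$. ∎

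### A.8 Proof of Theorem 10

If $\gamma+|A|=0$, the true and estimated scores of $A$ both vanish. For any other mask, put

$$
N_A=\gamma+|A|+Y(A^c),\qquad S_A(t)=\mathbb Ee^{-tN_A},\qquad r^A_j(t)=\frac{\mathbb E(Y_je^{-tN_A})}{S_A(t)} .
$$

As in Lemma 3, the expected IoU equals $\Lambda(\lambda)$ and $S_\lambda=S_A$, where

$$
\lambda_1=\gamma+\sum_{j\in A}r_j^A,\qquad\lambda_0=\sum_{j\in A}(1-r_j^A)+\sum_{j\notin A}r_j^A .
$$

The estimated score is the same expression with $\hat r_j^A=\hat q_j$ for $j\in A$ and $\hat r^A_j(t)=\sigma_t(\hat q_j)$ for $j\notin A$. In Lemma 11, the coefficient of $r_j^A-\hat r_j^A$ is $S_A$ on $A$ and $-S_AW$ off $A$. The two scores therefore differ by at most

$$
\int_0^TS_A\,\|r^A-\hat r^A\|_1\,dt+S_A(T).\tag{9}
$$

The regret is at most twice the maximum of (9) over $A$.

For independent labels, take $T=\infty$. By (6) and the inequality $\gamma+|A|+Y(A^c\setminus\{j\})\ge(\gamma_0+\Gamma_{-j})/2$,

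$$
S_A\,|r_j^A-\hat r_j^A|\le|\hat q_j-p_j|\;\mathbb Ee^{-t(\gamma_0+\Gamma_{-j})/2}.
$$

By (7), expression (9) is at most $4c_\gamma\|\hat q-p\|_1/V$.

For a $\Delta$-local law, take $T=1/(18\Delta)$. Since $N_A\ge(\gamma_0+\Gamma)/2$, Lemma 13(ii) gives $S_A(t)\le e^{-0.45Vt}$ on $[0,T]$. Apply Lemma 13(i) with $z_j=-t\,\mathbf 1(j\notin A)$. The functions $r_j^A-p_j$ for $j\in A$, and $r_j^A-\sigma_t(p_j)$ for $j\notin A$, are analytic and bounded by $6p_j$ on $|t|\le1/(9\Delta)$, and they vanish at zero. The argument for (8), with $k=1$, gives

$$
\|r^A(t)-\hat r^A(t)\|_1\le1.06\|\hat q-p\|_1+108\mu\Delta t,\qquad 0\le t\le T .
$$

So (9) is at most $(3\|\hat q-p\|_1+534\Delta+40\Delta)/V$. Doubling proves the theorem. ∎

## Appendix B. Auxiliary lemmas

The first lemma is a form of Duhamel's identity for competing hazards (cf. Gill and Johansen, 1990).

**Lemma 11.** *Let $\lambda=(\lambda_0,\lambda_1)$ be a pair of bounded, measurable, nonnegative functions on $[0,\infty)$ whose sum is bounded away from zero. Define*

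$$
S_\lambda(t)=\exp\Big(-\int_0^t(\lambda_0+\lambda_1)\Big),\qquad\Lambda(\lambda)=\int_0^\infty\lambda_1S_\lambda .
$$

*For any other such pair $\hat\lambda$, there is a function $W:[0,\infty)\to[0,1]$ such that, for all $T\in(0,\infty]$,*

$$
\Big|\Lambda(\lambda)-\Lambda(\hat\lambda)-\int_0^TS_\lambda\big((\lambda_1-\hat\lambda_1)(1-W)-(\lambda_0-\hat\lambda_0)W\big)\Big|\le S_\lambda(T).
$$

**Proof.** Let $W(t)=S_{\hat\lambda}(t)^{-1}\int_t^\infty\hat\lambda_1S_{\hat\lambda}$. It lies in $[0,1]$ because $\int_t^\infty(\hat\lambda_0+\hat\lambda_1)S_{\hat\lambda}=S_{\hat\lambda}(t)$. Almost everywhere, $W'=(\hat\lambda_0+\hat\lambda_1)W-\hat\lambda_1$.

The function $\Phi(t)=\int_0^t\lambda_1S_\lambda+S_\lambda(t)W(t)$ is locally absolutely continuous, and its derivative is the stated integrand. Moreover, $\Phi(0)=\Lambda(\hat\lambda)$ and

$$
\Phi(T)-\Lambda(\lambda)=S_\lambda(T)W(T)-\int_T^\infty\lambda_1S_\lambda .
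$$

Both terms on the right lie in $[0,S_\lambda(T)]$. The case $T=\infty$ follows by taking a limit. ∎

The next lemma adapts the induction used for the Lovász local lemma and for zero-free regions of partition functions (see Scott and Sokal, 2005). We need a version that retains the factor $\mathbb E\xi_j$.

**Lemma 12.** *Let $(\xi_i)_{i\in I}$ be finitely many binary variables with a dependency graph of maximum degree at most $\Delta$, where $\Delta\ge1$ is an integer. If $z_i\in\mathbb C$ and $|z_i|\le1/(9\Delta)$ for all $i$, then*

$$
\mathbb Ee^{z^\top\xi}\ne0,\qquad|\mathbb E(\xi_je^{z^\top\xi})|\le4\,\mathbb E\xi_j\,|\mathbb Ee^{z^\top\xi}| .
$$

**Proof.** Put $\omega_i=e^{z_i}-1$, $\rho=1+1/\Delta$ and $\vartheta=1/(3\Delta)$. Then

$$
|\omega_i|\rho^\Delta\le\frac{1.06\,e}{9\Delta}\le\vartheta,\qquad\frac{1+\vartheta}{1-\vartheta}\le\rho .
$$

For disjoint $B,U\subseteq I$, let $\xi_B=\prod_{i\in B}\xi_i$ and $Z(B,U)=\mathbb E\big(\xi_B\prod_{i\in U}(1+\omega_i\xi_i)\big)$. Let $n(B,U)$ count the vertices of $U$ adjacent to $B$. We show by induction on $|U|$ that

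$$
Z(\emptyset,U)\ne0,\qquad|Z(B,U)|\le\rho^{n(B,U)}\,\mathbb E\xi_B\,|Z(\emptyset,U)| .
$$

The case $U=\emptyset$ is immediate. For $i\in U$ and $U'=U\setminus\{i\}$,

$$
Z(B,U)=Z(B,U')+\omega_iZ(B\cup\{i\},U').
$$

Taking $B=\emptyset$ and using the induction hypothesis gives

$$
|Z(\emptyset,U)|\ge(1-\vartheta)|Z(\emptyset,U')|>0.\tag{10}
$$

Write $n=n(B,U)$. If $n=0$, the desired bound is an equality, by independence. Otherwise choose $i$ adjacent to $B$. Then $n(B,U')=n-1$ and $n(B\cup\{i\},U')\le n-1+\Delta$, so

$$
|Z(B,U)|\le\rho^{n-1}(1+\vartheta)\,\mathbb E\xi_B\,|Z(\emptyset,U')| .
$$

Together with (10), this closes the induction.

Finally, $\mathbb E(\xi_je^{z^\top\xi})=e^{z_j}Z(\{j\},I\setminus\{j\})$. By (10), the lemma holds with the constant $e^{1/9}\rho^\Delta/(1-\vartheta)$. This equals $3e^{1/9}<4$ for $\Delta=1$, and is at most $1.2e^{10/9}<4$ for $\Delta\ge2$. ∎

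**Lemma 13.** *Every $\Delta$-local law has the following properties.*

*(i) If $z\in\mathbb C^d$ and $\|z\|_\infty\le1/(9\Delta)$, then $\mathbb Ee^{z^\top Y}\neq0$ and $|\mathbb E(Y_je^{z^\top Y})|\le4.5p_j|\mathbb Ee^{z^\top Y}|$.*

*(ii) If $0\le t\le1/(18\Delta)$, then $S(t)\le e^{-0.9Vt}$.*

**Proof.** *Case (a).* Part (i) follows from Lemma 12. For (ii), we use the coloring argument of Janson (2004). Color the graph properly with $\chi=\Delta+1$ colors. The labels in each color class are mutually independent. Since $\chi t\le1/9$, Hölder's inequality gives

$$
\mathbb Ee^{-t\Gamma}\le\prod_j\big(1-p_j(1-e^{-\chi t})\big)^{1/\chi}\le\exp\Big(-\mu\,\frac{1-e^{-\chi t}}\chi\Big)\le e^{-0.9\mu t}.
$$

*Case (b).* Let $\phi(s)=1/(1+e^{-s})$, and consider the product law with probabilities $\phi(h_j)$. Under it, the variables $Y_j$ and $Y_iY_j$ ($ij\in E$) have a dependency graph of degree at most $\Delta$, obtained by joining variables that share a pixel. Apply Lemma 12 with weights $z_j$ and $J_{ij}$. This gives (i) with $4\phi(h_j)$ in place of $4.5p_j$.

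Under the random field, the conditional probability of $Y_j=1$ given the other labels is $\phi(h_j+s)$. Here $s$ lies in a fixed interval of length at most $1/18$ that contains zero. Since $\log\phi$ is 1-Lipschitz, $\phi(h_j)\le e^{1/18}p_j$, which proves (i).

Tilting by $e^{-t\Gamma}$ replaces each $h_j$ by $h_j-t$. The same reasoning gives $r_j(t)\ge e^{-t-1/18}p_j\ge0.9p_j$ for $t\le1/36$. Part (ii) follows from $\mathbb Ee^{-t\Gamma}=\exp(-\int_0^t\|r(s)\|_1ds)$. ∎

The last lemma is a two-point argument in the style of Le Cam.

**Lemma 14.** *Consider $N\ge1$ sure pixels, whose labels equal one, and $m$ uncertain pixels, where $1\le m\le w:=2N+\gamma$. Let $K$ count the positive uncertain labels, and put*

$$
f(K)=2-\frac w{w+K}-\frac{w+2m}{w+m+K}.
$$

*Then $f'\ge1/(2w)$ on $[0,m]$. Moreover, let $P_\pm^\pi$ be laws depending continuously on $\pi\in[1/3,1/2]$. Assume that $\mathbb E_\pm(Y_j\mid K)=K/m$ for each uncertain $j$, and that $\mathbb E_+K+\mathbb E_-K=2m\pi$. Then there is a $\pi$ for which every mask satisfies*

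$$
\frac{R_+(A)+R_-(A)}2\ge\frac{|\mathbb E_+f(K)-\mathbb E_-f(K)|}4 .
$$

**Proof.** On $[0,m]$, $f'\ge w/(w+m)^2+1/(w+2m)\ge1/(2w)$.

Adding a sure pixel to a mask increases its score, so we consider only masks containing all of them. If such a mask has $s$ uncertain pixels, its expected score is

$$
F_\pm(s)=\mathbb E_\pm\frac{w+2sK/m}{w+s+K}.
$$

Note that $F_\pm(m)-F_\pm(0)=\mathbb E_\pm f(K)$. Let $\bar{\mathbb E}$ denote expectation under the average law, and put $F=(F_++F_-)/2$.

We first show that $F$ attains its maximum over $[0,m]$ at an endpoint. We have

$$
F'(s)=\bar{\mathbb E}\frac{\psi(K)}{(w+s+K)^2},\qquad\psi(K)=\frac{2K(w+K)}m-w .
$$

The function $\psi$ is increasing on $[0,m]$ and has a root $K_0$ there. For $s'>s$, the ratio $\kappa(K)=(w+s+K)^2/(w+s'+K)^2$ is positive and increasing. Hence $\psi\kappa\ge\kappa(K_0)\psi$, and so $F'(s')\ge\kappa(K_0)F'(s)$. Once $F'$ is nonnegative it stays nonnegative, which proves the claim.

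Next, $f$ is concave, with $f(0)=-f(m)$. Also $f(m/3)<0$, because this inequality is equivalent to $m<3w/2$. Jensen's inequality gives $\bar{\mathbb E}f(K)<0$ at $\pi=1/3$. Comparison with the chord gives $\bar{\mathbb E}f(K)\ge0$ at $\pi=1/2$. By continuity, we can choose $\pi$ with $\bar{\mathbb E}f(K)=0$.

For this $\pi$, $F(0)=F(m)$, so the two scores of any mask sum to at most $2F(0)$. The two optimal scores sum to at least $2F(0)+|\mathbb E_+f(K)|$, as one sees by taking the better endpoint under each law. Since $\mathbb E_-f(K)=-\mathbb E_+f(K)$, the result follows. ∎
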